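# Fully Dynamic k-Median Clustering with Outliers: A Constant Factor Approximation with Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median clustering with $m$ outliers on an unweighted point set, in an arbitrary metric space, that changes by insertions and deletions. We present a deterministic polynomial time algorithm that maintains a constant factor approximation and changes $O(1)$ centers per update in the worst case. At all times it uses at most $k$ centers, chosen among the current points, and at most $m$ outliers. The same holds for $k$-means and $k$-center with outliers. No such guarantee is possible once there are two classes of points with separate outlier budgets.

## 1 Introduction

In *$k$-median clustering with outliers*, the input is a set of points in a metric space and two integers $k$ and $m$. One picks at most $k$ of the points as centers, discards at most $m$ points, and pays the total distance from the other points to their nearest centers. Chen [Che08] gave the first constant factor approximation that respects both bounds. He attributed the difficulty of the problem to its having two global constraints.

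We study the problem when points are inserted and deleted. The *recourse* of an update is the number of centers that are opened or closed in response to it. One discards outliers so that a few points cannot dictate the clustering. It is natural to ask, in the same spirit, that a few updates should not force a new clustering.

It is not clear that this is possible, even with unlimited computation. One update can change the optimal cost by an unbounded factor, and two good solutions may serve disjoint sets of points. An example in [Che08] exhibits an arbitrarily bad solution that no exchange of fewer than $k-1$ centers improves. Guo *et al.* [GKLX21], who introduced low-recourse clustering with outliers, found the known constant factor algorithms hard to extend to this setting. Their algorithm handles insertions only and discards $O(m)$ points. They left low recourse under both insertions and deletions as an open problem.

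**Related work.** For a static input, Charikar *et al.* [CKMN01] gave a 3-approximation for $k$-center with outliers. Krishnaswamy *et al.* [KLS18] improved Chen's constant and gave the first constant factor for $k$-means with outliers.

The study of recourse in clustering began with insertions only [LV17, FLNS21]. Without outliers, fully dynamic $k$-center has a constant factor approximation with constant worst-case recourse [ŁHG+24], and even with one swap per update [FS25]. For fully dynamic $k$-median without outliers, the first nontrivial bound is in [BCG+24]. Bhattacharya *et al.* [BCF25] obtained a constant factor with amortized recourse $O(\log^2\Delta)$, where $\Delta$ is the spread of the metric. Fan [Fan26] obtained worst-case recourse $O((1+\log\Delta)^3)$. Both algorithms have update time $\tilde O(k)$.

There are fully dynamic algorithms for $k$-center with outliers in low-dimensional spaces [BBM23, PPP23], which aim at small space or update time. We are not aware of a published bound below the trivial $O(k)$ on the recourse of a fully dynamic constant factor approximation that respects both $k$ and $m$, for any of the three objectives.

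**Our contribution.** We give such an algorithm with constant worst-case recourse, for unweighted points and a fixed $k$ (Theorem 3.1). It applies to $k$-median, $k$-means and $k$-center with outliers. An update may also change $m$ by one, so one can, for instance, always discard one percent of the current points. The case $m=0$ is included. We make no attempt to optimize the update time, which is polynomial, or the constants, which are large.

The main technical result is a rigidity lemma (Lemma 4.6). Suppose that the optimal cost changes by a large factor when the outlier budget changes by about $t$. Then any two cheap solutions, once put in a suitable normal form, have *exactly the same centers*, with $O(t)$ exceptions. This holds even if the solutions are computed independently, on inputs that differ in $t$ points. If the optimal cost does not change by a large factor, we can afford a solution that survives $\Omega(t)$ updates. The algorithm keeps $t$ near the boundary between the two cases.

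Several ingredients come from earlier work.

- The alternative between removable centers and well-separated clusters, and its use in epochs, is from [FLNS21, BCF25]. There, both solutions serve all the points.
- Comparing two solutions with different outliers cluster by cluster, assuming that no cheap solution serves more points, follows the proof of Lemma 6.5 in [Che08]. The notion of capture goes back to [AGK+04].
- Our choice of a center for a cluster is a variant of the descent of Mettu and Plaxton [MP03] and of the robust centers of [FLNS21].
- The pairing in Section 3.2 is the one used by Jain and Vazirani [JV01] to merge two solutions.
- Obtaining worst-case recourse by moving gradually between solutions appears, for matchings, in [SS21].

Appendix A shows that the theorem fails under several natural strengthenings. With two classes of points and two outlier budgets, every update can force all $k$ centers to change. Changing $k$ by one can do the same. One swap per update does not suffice, in contrast with [FS25]. For $k$-median with outliers, any fixed ratio below $(1+\sqrt5)/2$ requires recourse $\Omega(k)$, even amortized.

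Section 3 describes the algorithm. Section 4 explains it and derives the theorem from lemmas that are proved in Sections 5 and 6. Section 7 lists some open problems.

## 2 Preliminaries

Let $\mathbb X$ be the finite set of all points that ever appear, and let $d$ be a metric on $\mathbb X$ with rational values. Distinct points may be at distance zero. The algorithm does not know $\mathbb X$, but it can evaluate $d$ on points that have already appeared. The points are totally ordered by their identifiers, and "first" refers to this order. We write $x^+=\max(x,0)$ and $\mathrm{ball}_V(y,\rho)=\{j\in V: d(y,j)\le\rho\}$, and we use $\oplus$ for symmetric difference.

Fix $k\ge1$, and fix $p$ to be a positive integer or $\infty$. All norms are $\ell_p$ norms. For $C,V\subseteq\mathbb X$, let $A_m(C,V)$ be the norm of the $(|V|-m)^+$ smallest of the distances $d(j,C)$, $j\in V$. Here $d(j,\emptyset)=\infty$, and the empty vector has norm zero.

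**Definition 2.1 (Clustering with outliers.)** An *instance* is a pair $I=(V,m)$, where $V\subseteq\mathbb X$ and $m\ge0$ is an integer. Let $\mathrm{opt}(I)$ be the minimum of $A_m(C,V)$ over all $C\subseteq V$ with $|C|\le k$.

The cases $p=1$ and $p=\infty$ are $k$-median and $k$-center with outliers. For $p=2$, the square of the cost is the $k$-means objective.

**Definition 2.2 (Updates and recourse.)** An *update* inserts a point into $V$, deletes a point from $V$, or changes $m$ by one. If it changes the output from $C$ to $C'$, then its *recourse* is $|C\oplus C'|$. The *distance* between instances $(V,m)$ and $(V',m')$ is $|V\oplus V'|+|m-m'|$.

**Theorem 2.3 ([CKMN01, Che08, KLS18])** *For $p\in\{1,2,\infty\}$ there are a constant $\alpha$ and a deterministic polynomial time algorithm that, given $k$ and $I=(V,m)$, computes $C\subseteq V$ with $|C|\le k$ and $A_m(C,V)\le\alpha\,\mathrm{opt}(I)$.*

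(The algorithm of [KLS18] rounds distances using a random offset. Fixing the offset changes only the constant.)

### 2.1 Surplus

We measure the room that a solution has to spare by a single integer. It counts unused outliers first, and unused centers once no outliers remain.

**Definition 2.4 (Surplus.)** For $I=(V,m)$ and an integer $\sigma$, possibly negative, let
$$m_\sigma=(m-\sigma)^+,\qquad k_\sigma=k-(\sigma-m)^+ .$$
The *cost of $C$ at surplus $\sigma$* is $\mathrm{cost}_\sigma(C,I)=A_{m_\sigma}(C,V)$ if $|C|\le k_\sigma$, and $\infty$ otherwise. Let $F_I(\sigma)=\min_{C\subseteq\mathbb X}\mathrm{cost}_\sigma(C,I)$.

Both $\mathrm{cost}_\sigma$ and $F_I(\sigma)$ are nondecreasing in $\sigma$. The value $F_I(\sigma)$ is finite for $\sigma\le0$ and infinite for $\sigma>k+m$. Also, $F_I(0)\le\mathrm{opt}(I)$.

Let $\text{Static}(I,\sigma)$ be the output of an $\alpha$-approximation algorithm on $V$ with $k_\sigma$ centers and $m_\sigma$ outliers, or $\emptyset$ if $k_\sigma\le0$. Moving every center to its nearest point of $V$ at most doubles each distance. Hence, with $\beta=2\alpha$,
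$$F_I(\sigma)\le\mathrm{cost}_\sigma(\text{Static}(I,\sigma),I)\le\beta F_I(\sigma).\tag{1}$$

### 2.2 Packings

**Definition 2.5 (Cluster, packing, and score.)** A *cluster* is a nonempty set $K$ of points together with a center $c(K)\in\mathbb X$. It is *proper* if $c(K)\in K$. A *packing* of $V$ is a family $\mathcal A$ of at most $k$ disjoint clusters contained in $V$. It *covers* the points of its clusters. The cost $\nu(K)$ of a cluster, or $\nu(\mathcal A)$ of a packing, is the norm of the distances from its points to the centers of their clusters. The *score* of $\mathcal A$ is $\mathrm{sc}(\mathcal A)=\sum_{K\in\mathcal A}(|K|-1)$.

Adding an uncovered point to a cluster raises the score by one, and so does merging two clusters. The score therefore handles both global constraints at once. For $I=(V,m)$, let $q(I)=|V|-k-m$.

**Observation 2.6** *If $\mathcal A$ is a packing of $V$ with $\mathrm{sc}(\mathcal A)\ge q(I)+\sigma$, then $F_I(\sigma)\le\nu(\mathcal A)$.*

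*Proof:* Suppose that $\mathcal A$ has $c$ clusters and leaves $w$ points uncovered. Then $c+w=|V|-\mathrm{sc}(\mathcal A)\le k+m-\sigma$. Make $\min(w,k-c)$ of the uncovered points centers. There are now at most $\min(c+w,k)\le k_\sigma$ centers and at most $(c+w-k)^+\le m_\sigma$ outliers. ∎

**Observation 2.7 (Charging.)** *Let $v$ and $e$ be nonnegative vectors, let $\lambda\ge1$, and let the entries of $v$ be divided into blocks. Suppose that each block is assigned a set $W$ of coordinates of $e$ such that*

1. *the block has at most $\lambda|W|$ entries, and*
2. *each of these entries is at most $\mu e_j$ for every $j\in W$.*

*If no coordinate is assigned to more than two blocks, then $\|v\|\le2\lambda\mu\|e\|$.*

*Proof:* A block contributes at most $\lambda\mu^p\sum_{j\in W}e_j^p$ to $\|v\|^p$. Sum over the blocks and take roots. The case $p=\infty$ is immediate. ∎

## 3 The algorithm

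The algorithm works in epochs. At the start of an epoch it computes, from scratch, a solution in normal form that discards somewhat too many points. It extends this solution to a *target* that has room to spare. During the epoch it moves from the old target to the new one.

### 3.1 The algorithm Anchor

The *key* of a proper cluster $K$ is the pair $(\lceil\log_2\nu(K)\rceil,\,c(K))$, where $\log_20=-\infty$. Keys are compared lexicographically. A packing $\mathcal A$ of $V$ is an *anchor* of $V$ if the following hold.

- **(P1)** All its clusters are proper.
- **(P2)** It has $k$ clusters, or it covers $V$.
- **(P3)** For no $K\in\mathcal A$ is there a proper cluster $L$ of uncovered points of $V$ with $|L|=|K|$ and with a smaller key than $K$.

For $\sigma\le0$, the algorithm $\text{Anchor}(I,\sigma)$ proceeds as follows.

1. Compute $C=\text{Static}(I,\sigma)$. Start one cluster at each center. Add each of the other points served by $C$ to the cluster of a nearest center.
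2. Add uncovered points as singleton clusters until (P2) holds.
3. While (P3) fails, replace $K$ by $L$.

Each cluster $K$ of an anchor of $V$ is then given a new center, called its *landmark*. Let $r(K)$ be the $\lceil2|K|/3\rceil$-th smallest of the distances $d(j,c(K))$, $j\in K$. If $r(K)=0$, the landmark is the first point of $V$ at distance zero from $c(K)$. Otherwise, let $\rho_0$ be the power of two with $r(K)\le\rho_0<2r(K)$. Start at $y=c(K)$, and perform the following step for $\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$

> **Step at scale $\rho$.** Replace $y$ by the point $y'\in\mathrm{ball}_V(y,6\rho)$ that maximizes $|\mathrm{ball}_V(y',\rho)|$, taking the first such point in case of a tie.

Once $6\rho$ is below every positive distance in $V$, the step selects the first point at distance zero from $y$, and later steps change nothing. This final point is the landmark.

### 3.2 The algorithms Extend and Walk

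Both algorithms take an instance $I=(V,m)$ and two center sets $S$ and $Y$, each with a surplus at which its cost is finite. If the surplus of $S$ is $\sigma$, let $Q_S$ consist of $(|V|-m_\sigma)^+$ points of $V$ nearest to $S$, and attach each of them to a nearest center of $S$. Define $Q_Y$ in the same way.

The points of $Q_S\cap Q_Y$ are *shared*. The *load* of a center is the number of unshared points attached to it. A center in $S\cap Y$ has one load as a member of $S$ and another as a member of $Y$.

Form pairs $(s,y)$, with $s\in S$ and $y\in Y$, as follows.

1. Pair each center of $S\cap Y$ with itself.
2. If $S\ne\emptyset$, let each $y\in Y\setminus S$ choose a nearest center of $S$. Pair each chosen $s\in S\setminus Y$ with the nearest $y$ that chose it.
3. Pair the other centers arbitrarily. Any centers that remain lie on one side, and each is paired with a blank of load zero.

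*Executing* a pair $(s,y)$ replaces $s$ by $y$. The *gain* of the pair is the load of $y$ minus the load of $s$.

**Walk** is given the same surplus for $S$ and $Y$. Starting from $S$, it executes all the pairs in order of decreasing gain. It returns the sequence $S=H^0,H^1,\dots,H^D=Y$ of sets obtained, omitting the steps that change nothing.

**Extend** is given surplus $-g\le0$ for $S$ and surplus $\tau\ge0$ for $Y$. Starting from $S$, it executes pairs in order of decreasing gain until the total gain is at least $|Q_Y|-|Q_S|$. Then, while there are more than $k_\tau$ centers, it executes a pair of the form $(s,\text{blank})$. It returns the resulting set.

### 3.3 The main loop

We need three small procedures. Let $M=8000\beta$.

- $\text{Fill}(H,R)$, for $|H|\le k$, adds to $H$ the first $\min(|R|,k-|H|)$ points of $R$.
- $\text{Project}(H,V)$ goes through the centers of $H$ in order. Each takes the nearest point of $V$ not yet taken, if there is one, with ties broken by the order. The set of points taken is returned.
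- $\text{Flat}(I,w)$ is true if $\mathrm{cost}_w(\text{Static}(I,w),I)\le\beta M\,\mathrm{cost}_{-w}(\text{Static}(I,-w),I)$.

Epoch $i$ starts at an instance $I_i=(V_i,m_i)$ and has a length $T_i$, which is a power of two. It produces the outputs for $I_i$ and for the instances reached by the next $T_i-1$ updates. The update after these yields $I_{i+1}$. The instance $I_0$ is the initial input. Epoch $i$ runs as follows.

1. **Length.** $T_0$ is the smallest of $1,2,4,\dots$ for which $\text{Flat}(I_0,12T_0)$ is false. For $i\ge1$, let $T_i=2T_{i-1}$ if $\text{Flat}(I_i,12T_{i-1})$ is true, and $T_i=\max(T_{i-1}/2,1)$ otherwise. Let $\tau_i=6(T_i-1)$.
2. **Anchor.** Compute $\mathcal A_i=\text{Anchor}(I_i,-24T_i)$ and its set $Z_i$ of landmarks.
3. **Target.** Let $X_i$ be the result of Extend on $I_i$, from $Z_i$ at surplus $-24T_i$ towards $\text{Static}(I_i,\tau_i)$ at surplus $\tau_i$.
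4. **Schedule.** If $i=0$ or $T_i\le2$, let $G_u=X_i$ for $u=0,\dots,T_i-1$. Otherwise, run Walk on $I_i$ at surplus $T_i-1$, from
$$S_i=\text{Fill}(X_{i-1},V_i\setminus V_{i-1})$$
to $X_i$, and let $G_u=H^{\lceil(u+1)D/T_i\rceil}$. In both cases the last set $G_u$ is $X_i$.
5. **Output.** If $(V,m)$ is the instance $u$ updates after $I_i$, output
$$\text{Project}\big(\text{Fill}(G_u,V\setminus V_i),\,V\big).$$

### 3.4 The result

**Theorem 3.1** *Let $p\in\{1,2,\infty\}$ and $k\ge1$. There is a deterministic algorithm with polynomial time per update that, under insertions and deletions of unweighted points and unit changes of $m$, maintains a set $C\subseteq V$ such that*

1. *$|C|\le k$ and $A_m(C,V)=O(\mathrm{opt}(V,m))$ at all times, and*
2. *every update has recourse $O(1)$.*

*The constants are absolute. For any other positive integer $p$, a static $\alpha$-approximation algorithm yields the ratio $O(\alpha^4)$ with the same recourse.*

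The theorem follows from Lemma 4.8 and Lemma 4.9. The procedures other than Anchor clearly take polynomial time, and Anchor is covered by Lemma 4.5.

## 4 Intuition and Correctness

### 4.1 Intuition

An update shifts the curve $F_I(\cdot)$ by at most one unit. The length $T$ of an epoch is chosen so that the curve varies by at most a constant factor on the window $[-6(T-1),6(T-1)]$, and rises by a large factor on $[-24T,24T]$. The first property gives the approximation. A solution with surplus about $6T$ is affordable, and it remains good until the end of the next epoch.

The second property gives the recourse. It says that a cheap packing cannot gain more than $O(T)$ in score without becoming much more expensive. Compare two such packings. If many clusters were partly covered by the other packing, that packing could absorb further points cheaply. If many clusters were divided among several clusters of the other packing, there would be many cheap merges. So almost every cluster either has a near copy in the other packing or consists entirely of its outliers.

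The normal form removes both remaining ambiguities. Near copies receive the same landmark, because their two descents meet. Clusters of the second kind can be paired up between the packings. The sizes within a pair almost always agree, since otherwise exchanges would raise the score. Property (P3) then says that each cluster of a pair is preferred to the other, which is impossible.

We compare anchors, and not targets, because the large rise of the curve may occur at negative surplus. The targets are then too expensive for the argument to apply. Each target, however, is within $O(T)$ changes of its anchor.

### 4.2 Correctness

**Lemma 4.1** *Let $I=(V,m)$ and $I'=(V',m')$ be at distance at most $u$, and let $|H|\le k$. Then, for every $\sigma$,*
$$\mathrm{cost}_{\sigma-u}(\text{Fill}(H,V'\setminus V),I')\le\mathrm{cost}_\sigma(H,I).$$

*Proof:* We may assume that the right side is finite, so $|H|\le k-(\sigma-m)^+$. Let $N=|V'\setminus V|$. Since $N+m-m'\le u$, we have $m-\sigma+N\le m'-(\sigma-u)$. The size of the filled set is at most
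$$\min(k,|H|+N)\le k-(\sigma-m-N)^+\le k-(\sigma-u-m')^+ .$$
Discard the old outliers that are still present, and the new points that did not become centers. Their number is at most
$$(m-\sigma)^++\big(N-(\sigma-m)^+\big)^+=(m-\sigma+N)^+\le(m'-(\sigma-u))^+ .$$
The other new points cost nothing, and no old point pays more than before. ∎

**Corollary 4.2** *If $I$ and $I'$ are at distance at most $u$, then $F_{I'}(\sigma-u)\le F_I(\sigma)\le F_{I'}(\sigma+u)$ for every $\sigma$.*

The next lemma is proved in Appendix B. A reduction with the same purpose appears in [BCG+24].

**Lemma 4.3** *Let $C=\text{Project}(H,V)$. Then $C\subseteq V$, $|C|\le|H|$, and $d(j,C)\le2d(j,H)$ for all $j\in V$. Adding or removing one element of $H$ or of $V$ changes $C$ by at most two elements.*

The following lemma is proved in Section 5.

**Lemma 4.4** *Suppose that $S$ and $Y$ both cost at most $B<\infty$ at their given surpluses.*

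1. *Every set produced by Walk costs at most $5B$ at the common surplus. Consecutive sets differ in at most two elements, and $D\le|S\oplus Y|$.*
2. *Extend returns a set $X$ with $\mathrm{cost}_\tau(X,I)\le5B$ and $|X\oplus S|\le2g+3\tau$.*

The next two lemmas are proved in Section 6.

**Lemma 4.5** *For $\sigma\le0$, $\text{Anchor}(I,\sigma)$ computes an anchor $\mathcal A$ and its set $Z$ of landmarks in polynomial time. They satisfy*
$$\mathrm{sc}(\mathcal A)\ge q(I)+\sigma,\qquad\nu(\mathcal A)\le2\beta F_I(\sigma),\qquad\mathrm{cost}_\sigma(Z,I)\le290\beta F_I(\sigma).$$

**Lemma 4.6 (Rigidity.)** *Let $\mathcal A$ and $\mathcal A'$ be anchors of $V$ and $V'$, with landmark sets $Z$ and $Z'$. Suppose that both anchors cost at most $B$, and that $|V\oplus V'|\le t$. Suppose also that every packing of $V\cup V'$ of cost at most $4000B$ has score at most $\min(\mathrm{sc}(\mathcal A),\mathrm{sc}(\mathcal A'))+t$. Then $|Z\oplus Z'|\le56t$.*

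We now analyze the main loop. Write $F_i$ for $F_{I_i}$.

**Claim 4.7** *For every epoch $i$,*

1. *$F_i(\tau_i)\le\beta^2M\,F_i(-\tau_i)$, and*
2. *$F_i(24T_i)>M\,F_i(-24T_i)$.*

*Proof:* Call a width $w\ge0$ *narrow* for $I$ if $F_I(w)\le\beta^2MF_I(-w)$, and *wide* for $I$ if $F_I(w)>MF_I(-w)$. A width may be both. We use four facts.

- Width zero is narrow.
- Decreasing a narrow width keeps it narrow, and increasing a wide width keeps it wide.
- By Eq. (1), $w$ is narrow if $\text{Flat}(I,w)$ is true, and wide if it is false.
- By Corollary 4.2, if $w$ is wide, then $w+u$ is wide after $u$ updates. If $w\ge u$ is narrow, then $w-u$ is narrow after $u$ updates.

We must show that $\tau_i$ is narrow and $24T_i$ is wide for $I_i$.

The length $T_0$ exists, since $\text{Flat}(I_0,w)$ is false for $w>k+m_0$. The width $12T_0$ is wide. Either $\tau_0=0$, or $\text{Flat}(I_0,6T_0)$ is true and $6T_0\ge\tau_0$ is narrow.

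Let $i\ge1$ and $T=T_{i-1}$. Suppose that $\text{Flat}(I_i,12T)$ is true, so $T_i=2T$. Then $12T\ge\tau_i$ is narrow. By induction, $24T+T\le24T_i$ is wide.

Suppose that the test is false. Then $12T\le24T_i$ is wide. If $T_i=1$, then $\tau_i=0$. Otherwise $T_i=T/2$, and by induction $\tau_{i-1}-T=5T-6\ge\tau_i$ is narrow. ∎

In particular, $F_i(\tau_i)$ is finite. By Eq. (1) and Lemma 4.5, both inputs of Extend cost $O(\beta F_i(\tau_i))$. Lemma 4.4 gives
$$\mathrm{cost}_{\tau_i}(X_i,I_i)=O(\beta F_i(\tau_i))=O(\beta^4F_i(-\tau_i)),\qquad|X_i\oplus Z_i|=O(T_i).\tag{2}$$

**Lemma 4.8** *The output $C$ for an instance $I=(V,m)$ satisfies $C\subseteq V$, $|C|\le k$, and $A_m(C,V)=O(\beta^4\,\mathrm{opt}(I))$.*

*Proof:* Suppose that $I$ occurs $u\le T_i-1$ updates after $I_i$. Since $u\le\tau_i$, Corollary 4.2 gives $F_i(-\tau_i)\le F_I(0)\le\mathrm{opt}(I)$. By Eq. (2),
$$\mathrm{cost}_{T_i-1}(X_i,I_i)=O(\beta^4\,\mathrm{opt}(I)).$$

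Suppose that the epoch uses Walk. Then $T_i\ge4$, so $T_{i-1}\ge2$ and
$$\tau_{i-1}\ge3T_{i-1}\ge T_{i-1}+T_i .$$
Thus $I$ is within distance $\tau_{i-1}$ of $I_{i-1}$, and $F_{i-1}(-\tau_{i-1})\le\mathrm{opt}(I)$. By Lemma 4.1 and Eq. (2),
$$\mathrm{cost}_{T_i-1}(S_i,I_i)\le\mathrm{cost}_{\tau_{i-1}}(X_{i-1},I_{i-1})=O(\beta^4\,\mathrm{opt}(I)).$$

So, using Lemma 4.4 if the epoch uses Walk, we have $\mathrm{cost}_{T_i-1}(G_u,I_i)=O(\beta^4\,\mathrm{opt}(I))$. By Lemma 4.1, the same bound holds for $\mathrm{cost}_0(\text{Fill}(G_u,V\setminus V_i),I)$. Lemma 4.3 completes the proof. ∎

**Lemma 4.9** *Every update has recourse $O(1)$.*

*Proof:* Fix $i\ge1$, and let $T=T_{i-1}$, so $T/2\le T_i\le2T$. We first apply Lemma 4.6 to $\mathcal A_{i-1}$ and $\mathcal A_i$. Let $h\in\{i-1,i\}$ be the index of the more expensive anchor, and let $B=\nu(\mathcal A_h)$. By Claim 4.7 and Lemma 4.5,
$$F_h(24T_h)>8000\beta F_h(-24T_h)\ge4000B .$$

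Take a packing of $V_{i-1}\cup V_i$ of cost at most $4000B$. Remove from its clusters the points outside $V_h$, keeping the centers. There are at most $T$ such points, so the score drops by at most $T$. By Observation 2.6, the resulting packing has score less than $q(I_h)+24T_h$. The original score was therefore less than $q(I_h)+49T$.

By Lemma 4.5 and $|q(I_{i-1})-q(I_i)|\le T$, both anchors have score at least $q(I_h)-49T$. So Lemma 4.6 applies with $t=98T$, and $|Z_{i-1}\oplus Z_i|=O(T)$.

Define $S_i$ as in step 4, whether or not Walk is used. Since $|S_i\oplus X_{i-1}|\le T$, Eq. (2) gives $|S_i\oplus X_i|=O(T_i)$. Hence consecutive sets in the sequence $S_i,G_0,\dots,G_{T_i-1}$ differ in $O(1)$ elements. This is immediate if $T_i\le2$, and follows from Lemma 4.4 otherwise. In epoch 0, the sets $G_u$ are all equal.

Changing $H$ by $x$ elements and $R$ by one element changes $\text{Fill}(H,R)$ by at most $2x+2$ elements. So the filled set changes by $O(1)$ elements at each update inside an epoch. The same holds between epochs. Indeed, the last filled set of epoch $i-1$ differs from $S_i$ in at most two elements, and the first filled set of epoch $i$ is $G_0$. By Lemma 4.3, the output changes by $O(1)$ elements as well. ∎

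## 5 Correctness of Extend and Walk

In this section we prove Lemma 4.4. Let $a_j=d(j,S)$ for $j\in Q_S$ and $b_j=d(j,Y)$ for $j\in Q_Y$, and let all other entries of $a$ and $b$ be zero. Then $\|a\|,\|b\|\le B$.

**Claim 5.1** *Let $H$ be obtained from $S$ by executing any set of pairs, of total gain $\gamma$. Then $|H|\le\max(|S|,|Y|)$, and there are $|Q_S|+\gamma$ points of $V$ whose distances to $H$ have norm at most $5B$.*

*Proof:* There are $\max(|S|,|Y|)$ pairs, and each contributes at most one center to $H$.

Take the following points: the shared points, the unshared points attached to $s$ for every unexecuted pair $(s,y)$, and the unshared points attached to $y$ for every executed pair $(s,y)$. Their number is $|Q_S|+\gamma$. Each unshared point among them has its own center in $H$.

Let $j$ be a shared point, attached to $y\in Y$. We claim that $d(y,H)\le2d(y,S)$. This is clear if $y\in S$, or if the center $s$ chosen by $y$ is in $H$. Otherwise, $s$ was replaced by its partner $y'$. We have $d(s,y')\le d(s,y)$ by construction, so $d(y,y')\le2d(y,s)$, as claimed. Since $d(y,S)\le a_j+b_j$, it follows that $d(j,H)\le2a_j+3b_j$.

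The norm in question is therefore at most $\|2a+3b\|\le5B$. ∎

*Proof of Lemma 4.4:* The gains of all the pairs add up to $\delta=|Q_Y|-|Q_S|$.

(1) Here $\delta=0$. The gains are taken in decreasing order and add up to zero, so every partial sum is nonnegative. The cost bound follows from Claim 5.1. Every step that changes the set involves a new element of $S\oplus Y$, so $D\le|S\oplus Y|$.

(2) Here $0\le\delta\le g+\tau$. The positive gains are integers and add up to at least $\delta$. So the first phase executes at most $\delta$ pairs, all of positive gain.

If $\tau\le m$, then $k_\tau=k$ and the second phase is empty. If $\tau>m$, then $Q_Y=V$, so all the loads in $S$ are zero. The pairs $(s,\text{blank})$ then have gain zero and are still unexecuted. Executing all of them would leave at most $|Y|\le k_\tau$ centers. Hence the second phase succeeds, after at most $k-k_\tau\le\tau$ steps.

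The total gain is at least $\delta$, so Claim 5.1 gives the cost bound. Finally, $|X\oplus S|\le2\delta+\tau\le2g+3\tau$. ∎

## 6 Correctness of Anchor

The *core* of a cluster $K$ is $\mathrm{ball}_K(c(K),r(K))$. The following is immediate from the definition of $r(K)$.

**Observation 6.1** *The core of $K$ has at least $2|K|/3$ points. More than $|K|/3$ points of $K$ are at distance at least $r(K)$ from $c(K)$.*

### 6.1 Proof of Lemma 4.5

Step 1 of Anchor gives at most $k$ proper clusters that cover at least $|V|-m+\sigma$ points. Their score is thus at least $q(I)+\sigma$, and their cost is at most $\beta F_I(\sigma)$. Step 2 changes neither the score nor the cost.

Step 3 preserves the number of clusters and their sizes, and hence preserves (P2) and the score. Along the successive replacements of one cluster, the value $\lceil\log_2\nu(K)\rceil$ does not increase. So the last of these clusters costs at most twice as much as the first, and $\nu(\mathcal A)\le2\beta F_I(\sigma)$.

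To test (P3), it suffices to try every uncovered center together with its nearest uncovered points. Every replacement lowers a key, and the number of possible keys is polynomial in the input length. So is the number of scales in a descent. The running time is therefore polynomial.

The landmark of $K$ is within distance $24r(K)$ of $c(K)$, since a descent moves by at most $6\rho_0(1+\frac12+\cdots)=12\rho_0$. By Observation 6.1, we can apply Observation 2.7 with $\lambda=3$ and $\mu=24$. Moving the centers to the landmarks thus adds at most $144\,\nu(\mathcal A)$ to the cost, and $\mathrm{cost}_\sigma(Z,I)\le290\beta F_I(\sigma)$. ∎

### 6.2 Proof of Lemma 4.6

#### 6.2.1 Notations and assumptions

Let $U=V\cup V'$. For $j\in U$, let $a_j$ be the distance from $j$ to the center of its cluster in $\mathcal A$, or zero if $\mathcal A$ does not cover $j$. Define $b_j$ in the same way for $\mathcal A'$. Let $e=a+b$, so that $\|e\|\le2B$.

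For a cluster $K$ of either anchor, let $\mathrm{gap}(K)$ be the distance from $c(K)$ to the nearest other center of the same anchor, or $\infty$ if there is none. The *neighborhood* of $K$ is $N(K)=\mathrm{ball}_U(c(K),24r(K))$.

We use the hypothesis of the lemma in the following form.

> **(R)** No packing of $U$ of cost at most $4000B$ exceeds the score of $\mathcal A$, or the score of $\mathcal A'$, by more than $t$.

The assumptions are symmetric. So every definition and claim stated for $\mathcal A$ applies to $\mathcal A'$ as well.

#### 6.2.2 Few clusters are bad

**Lemma 6.2** *Let $\mathcal M\subseteq\mathcal A$. Suppose that every $K\in\mathcal M$ has a set $W_K\subseteq U$ with $|W_K|\ge|K|/20$ such that $\mathrm{gap}(K)\le48e_j$ for all $j\in W_K$. Suppose also that no point lies in more than two of these sets. Then $|\mathcal M|\le3t$.*

*Proof:* Join each $K\in\mathcal M$ to another cluster of $\mathcal A$ whose center is at distance $\mathrm{gap}(K)$ from $c(K)$. Every component of the resulting graph has at most one cycle, so the graph is 3-colorable. Hence there is an independent set $\mathcal M'\subseteq\mathcal M$ with $|\mathcal M'|\ge|\mathcal M|/3$.

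Merge every $K\in\mathcal M'$ into the cluster to which we joined it. That cluster is not in $\mathcal M'$, and it keeps its center. The score rises by $|\mathcal M'|$. The distance of each point of $K$ rises by at most $\mathrm{gap}(K)$. By Observation 2.7, the new cost is at most
$$B+2\cdot20\cdot48\cdot2B\le4000B .$$
By (R), $|\mathcal M'|\le t$. ∎

**Definition 6.3 (Isolated.)** A cluster $K$ is *isolated* if $N(K)\subseteq V\cap V'$ and $|N(K)\setminus K|<|K|/10$.

**Claim 6.4** *At most $8t$ clusters of $\mathcal A$ are not isolated.*

*Proof:* At most $3t$ clusters have $\mathrm{gap}(K)\le48r(K)$. This follows from Observation 6.1 and Lemma 6.2, with $W_K=\{j\in K:a_j\ge r(K)\}$.

Consider the other clusters. Their neighborhoods are pairwise disjoint. Indeed, if $N(K)$ meets $N(L)$ and $r(K)\ge r(L)$, then $\mathrm{gap}(K)\le48r(K)$. If such a cluster is not isolated, it falls in one of three cases.

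1. $N(K)$ contains a point of $V\oplus V'$. There are at most $t$ such clusters.
2. $N(K)$ contains a point not covered by $\mathcal A$. Add one such point to each such cluster. Its distance is at most $24e_j$ for some $j\in K$, so by Observation 2.7 the cost rises by at most $96B$. By (R), there are at most $t$ such clusters.
3. The set $W_K=N(K)\setminus K$ is covered by $\mathcal A$ and has at least $|K|/10$ points. Each $j\in W_K$ lies in another cluster, so
$$\mathrm{gap}(K)\le24r(K)+a_j\le\mathrm{gap}(K)/2+a_j .$$
Thus $\mathrm{gap}(K)\le2e_j$. By Lemma 6.2, there are at most $3t$ such clusters. ∎

**Definition 6.5 (Free and split.)** A point is *common* if both anchors cover it. A cluster is *free* if none of its points is common. It is *split* if some, but not all, of its points are common.

**Claim 6.6** *At most $t$ clusters of $\mathcal A$ are split.*

*Proof:* In each split cluster pick a common point $j$ and a point $j'$ not covered by $\mathcal A'$. Add $j'$ to the cluster of $\mathcal A'$ that contains $j$. Its distance is at most $a_{j'}+a_j+b_j\le2\max(e_j,e_{j'})$. By Observation 2.7, the cost of $\mathcal A'$ rises by at most $8B$. Its score rises by the number of split clusters, so the claim follows from (R). ∎

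**Definition 6.7 (Capture, witness, and loose.)** For a cluster $K$ that is not free, fix a cluster $\pi(K)$ of the other anchor whose center is nearest to $c(K)$. We say that $\pi(K)$ *captures* $K$.

Let $j\in K\cap L$, where $K\in\mathcal A$ and $L\in\mathcal A'$. If $\pi(L)\ne K$, then $j$ is a *witness* of $K$ and of $\pi(L)$. Symmetrically, if $\pi(K)\ne L$, then $j$ is a witness of $L$ and of $\pi(K)$. A cluster $K$ is *loose* if it has at least $|K|/20$ witnesses.

**Claim 6.8** *At most $3t$ clusters of $\mathcal A$ are loose.*

*Proof:* Let $j\in K\cap L$, where $K\in\mathcal A$, $L\in\mathcal A'$ and $\pi(L)\ne K$. Then
$$d(c(L),c(\pi(L)))\le d(c(L),c(K))\le e_j .$$
So both $K$ and $\pi(L)$ have gap at most $2e_j$. A point is a witness of at most two clusters of $\mathcal A$. Apply Lemma 6.2 with $W_K$ the set of witnesses of $K$. ∎

A cluster is *bad* if it is split, loose, or not isolated. By the three claims, each anchor has at most $12t$ bad clusters.

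#### 6.2.3 Twins

**Definition 6.9 (Twins.)** Clusters $K\in\mathcal A$ and $K'\in\mathcal A'$ are *twins* if both are isolated and $|K\oplus K'|<\min(|K|,|K'|)/10$.

A twin of $K$ contains more than half of $K$, so a cluster has at most one twin.

**Lemma 6.10** *At most $24t$ clusters of $\mathcal A$ are not free and have no twin.*

*Proof:* At most $24t$ clusters of $\mathcal A$ are bad or capture a bad cluster. Let $K\in\mathcal A$ be any other cluster that is not free. We show that $K'=\pi(K)$ is its twin.

Let $\mathcal C$ be the family of clusters captured by $K$, and let $E$ be their union. Neither $K$ nor any cluster of $\mathcal C$ is free or split, so all the points of $K\cup E$ are common. The witnesses of $K$ are then exactly the points of $K\oplus E$. Since $K$ is not loose,
$$|K\setminus E|+\sum_{L\in\mathcal C}|L\setminus K|=|K\oplus E|<|K|/20.\tag{3}$$

Let $L\in\mathcal C$ with $L\ne K'$. Every point of $K\cap L$ is a witness of $L$, and $L$ is not loose. Hence $|K\cap L|\le|L\setminus K|$.

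If $K'\notin\mathcal C$, this would give $|K|=|K\setminus E|+\sum_{L\in\mathcal C}|K\cap L|\le|K\oplus E|$, contradicting Eq. (3). So $K'\in\mathcal C$, and in particular $K'$ is not bad. Moreover,
$$|K\oplus K'|=|K\setminus E|+\sum_{L\in\mathcal C,\ L\ne K'}|K\cap L|+|K'\setminus K|\le|K\oplus E|<|K|/20 .$$
This implies $|K'|>19|K|/20$, so $|K\oplus K'|<|K'|/19$ as well. ∎

**Lemma 6.11** *Twins have the same landmark.*

*Proof:* Let $K$ and $K'$ be twins. By symmetry, assume that $r=r(K)$ is at most $r'=r(K')$. Let $s=c(K)$, and let $\Gamma$ be the core of $K$.

We have $|K\cup K'|=\frac12(|K|+|K'|+|K\oplus K'|)<\frac23(|K|+|K'|)$. So the two cores intersect, and $d(s,c(K'))\le2r'$. The set $R=\mathrm{ball}_U(s,22r')$ is therefore contained in $N(K')$. Since $K'$ is isolated, $R\subseteq V\cap V'$, and
$$|R\setminus\Gamma|\le|N(K')\setminus K'|+|K'\setminus K|+|K\setminus\Gamma|<\Big(\frac{11}{100}+\frac1{10}+\frac13\Big)|K|<|\Gamma|.\tag{4}$$

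If $r'=0$, both landmarks are the first point of $R$. So assume that $r'>0$.

Consider a step of either descent at a scale $\rho$ with $r\le\rho<2r'$, taken from a point $y$ with $d(y,s)\le4\rho$. All the points that it examines lie within $11\rho$ of $s$, and hence in $R$. The point $s$ is a candidate, and its ball contains $\Gamma$. By Eq. (4), a candidate whose ball misses $\Gamma$ has a smaller ball than $s$. So every maximizer is within $\rho+r\le2\rho$ of $s$. Conversely, every point within $2\rho$ of $s$ is a candidate.

The step therefore returns the first maximizer of $|\mathrm{ball}_R(\cdot,\rho)|$ in $\mathrm{ball}_R(s,2\rho)$. This point depends neither on $y$ nor on whether the step is taken in $V$ or in $V'$. It is within $4(\rho/2)$ of $s$, which is the condition needed at the next scale.

The descent for $K'$ starts at a scale in $[r',2r')$, from a point within $2r'$ of $s$. By induction, the above applies to all its steps at scales $\rho\ge r$. If $r=0$, this descent ends at the first point at distance zero from $s$, which is the landmark of $K$.

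If $r>0$, let $\rho_0$ be the first scale of the descent for $K$. The above applies to the step of each descent at scale $\rho_0$. So both descents are then at the same point, within $2\rho_0$ of $s$. Their later steps examine only points within $2\rho_0+6\rho_0+\rho_0/2<22r'$ of $s$. There $V$ and $V'$ agree, so the descents remain together. ∎

#### 6.2.4 Putting things together

**Lemma 6.12** *One of the two anchors has at most $3t$ free clusters.*

*Proof:* The free clusters of both anchors, taken together, are pairwise disjoint. Match the free clusters of $\mathcal A$ with those of $\mathcal A'$, arbitrarily, until one side is exhausted.

For all matched pairs $(K,K')$ with $|K'|>|K|$, replace $K$ by $K'$ in $\mathcal A$. The result is a packing of $U$ of cost at most $2B$, and every replacement raises the score by at least one. By (R), there are at most $t$ such pairs. Symmetrically, at most $t$ pairs have $|K|>|K'|$. Also, at most $t$ pairs contain a point of $V\oplus V'$.

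Suppose that some other pair $(K,K')$ exists. Then $|K|=|K'|$, and both clusters lie in $V\cap V'$. The cluster $K'$ is proper and consists of points of $V$ not covered by $\mathcal A$. By (P3) for $\mathcal A$, the key of $K$ is at most the key of $K'$. The reverse inequality follows from (P3) for $\mathcal A'$. So the keys are equal, and $c(K)=c(K')$. This is impossible, since $K$ and $K'$ are proper and disjoint. ∎

**Claim 6.13** *The numbers of clusters of $\mathcal A$ and $\mathcal A'$ differ by at most $2t$.*

*Proof:* Suppose that $|\mathcal A|<|\mathcal A'|$. By (P2), $\mathcal A$ covers $V$, so $|\mathcal A|=|V|-\mathrm{sc}(\mathcal A)$. Also, $|\mathcal A'|\le|V'|-\mathrm{sc}(\mathcal A')$. Applying (R) to the packing $\mathcal A$ gives $\mathrm{sc}(\mathcal A)\le\mathrm{sc}(\mathcal A')+t$. Since $|V'|\le|V|+t$, the claim follows. ∎

*Proof of Lemma 4.6:* By Lemma 6.10 and Lemma 6.12, one of the anchors has at most $27t$ clusters without a twin. The twins form a matching, so by Claim 6.13 the other anchor has at most $29t$ such clusters. By Lemma 6.11, every point of $Z\oplus Z'$ is the landmark of a cluster without a twin. Hence $|Z\oplus Z'|\le56t$. ∎

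## 7 Conclusions

We showed that constant factor solutions to clustering with outliers can follow a changing input with a constant number of changes per update, while respecting both global constraints. The proof uses the static algorithm only as a black box.

Three questions remain. We do not know the smallest number of swaps per update that allows a constant ratio, beyond the fact that it is at least two. Our algorithm recomputes solutions from scratch, and it would be useful to obtain the same recourse with update time polynomial in $k$, $m$ and $\log n$, where $n$ is the number of points. Finally, the proof uses that every point may become a center, so it does not cover a separate, fixed set of facilities.

## A Counter examples to stronger guarantees

In each example the points form *groups*. All distances inside a group are equal, and we call their value the *width* of the group. Points of different groups are at a common distance, chosen so large that a solution with the stated ratio serves only points of groups that contain a center. A *stray* point is a group by itself. Claims A.1–A.3 hold for every $p$ and every fixed approximation ratio.

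**Claim A.1** *Suppose that the points are red or blue, with a separate outlier budget for each color. For every $k\ge2$ there is an arbitrarily long update sequence, on $O(k^2)$ points, in which every update forces all $k$ centers to be replaced.*

*Proof:* Take the following groups.

| Type | Number of groups | Red points | Blue points | Width |
|---|---|---|---|---|
| 1 | $k$ | $k$ | $k$ | 0 |
| 2 | $k-1$ | $k+1$ | $k-1$ | 1 |
| 3 | 1 | 2 | $2k-1$ | 1 |

Set the budgets so that $k^2$ points of each color must be served. The optimum is zero, so the solution must use the $k$ groups of type 1.

Insert a red stray point. Now $k^2+1$ red points and $k^2$ blue points must be served. Serving $2k^2+1$ points requires the group of type 3 and $k-1$ groups of types 1 and 2. If $x$ of these have type 2, the number of red points available is $2+(k-1)k+x$, so $x=k-1$. This choice is feasible, and it uses no group of type 1. Deleting and inserting the stray point repeatedly gives the sequence. ∎

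**Claim A.2** *Changing the number of centers from $k+1$ to $k$, where $k\ge2$, can force all the centers to be replaced.*

*Proof:* Take $k+1$ groups of $k$ points and width 0, and $k$ groups of $k+1$ points and width 1. Require $k(k+1)$ points to be served. With $k+1$ centers the optimum is zero, so all the centers lie in groups of the first kind. With $k$ centers, all must lie in groups of the second kind. ∎

**Claim A.3** *For $k=2$, every deterministic algorithm can be forced to replace both centers after one deletion.*

*Proof:* Take three groups of two points and width 0, and one group of three points and width 1. Let $m=4$. Five points must be served, so one center lies in the triple and the other in one of the pairs. Delete a point of that pair. Now four points must be served. The optimum is zero, and it is attained only by using the other two pairs. ∎

**Claim A.4** *Let $p=1$, $\varphi=(1+\sqrt5)/2$, and $0<\varepsilon<\varphi-1$. For all large $k$ there is an arbitrarily long update sequence in which maintaining the ratio $\varphi-\varepsilon$ forces at least $\varepsilon k$ centers to be replaced at every update.*

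*Proof:* Let $a=k^2$. Take the following groups.

- $k-1$ *small* groups of $a-1$ points and width 0.
- $k$ *medium* groups of $a$ points and width $1/(k(a-1))$.
- One *large* group of $a+k$ points and width $\varphi/(a+k-1)$.

Serving a whole group from one center costs $0$, $1/k$, and $\varphi$, respectively. Choose $m$ so that $ka$ points must be served, or $ka+1$ points when a stray point is present.

In either state, a solution must place its centers in $k$ distinct groups, none of them the stray point. It leaves at most $k$ points of these groups unserved, which saves $O(1/k)$. So a solution with $x$ medium groups costs $x/k-O(1/k)$, plus $\varphi$ if it uses the large group.

Without the stray point, the optimum is at most 1. The large group is then too expensive, and the solution must use all $k$ medium groups.

With the stray point, the large group must be used. Together with the small groups it has $ka+1$ points, so the optimum is at most $\varphi$. Hence
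$$\varphi+x/k-O(1/k)\le(\varphi-\varepsilon)\varphi=\varphi+1-\varepsilon\varphi ,$$
and $x\le(1-\varepsilon)k$ for large $k$. Inserting and deleting the stray point repeatedly gives the sequence. ∎

## B Proof of Lemma 4.3

Every center of $H$ takes at most one point of $V$, so $C\subseteq V$ and $|C|\le|H|$. Let $j\in V$ and $h\in H$. The point $y$ of $V$ nearest to $h$ is taken, either by $h$ or by an earlier center. Hence $d(j,C)\le d(j,h)+d(h,y)\le2d(j,h)$.

Now compare two runs of Project whose inputs differ in one center or in one point. We show that the sets of points still available in the two runs always differ in at most one element. If the inputs differ in a point, this holds at the start. If they differ in a center, the runs agree until that center is processed, and the property holds just afterwards.

Suppose that a common center is processed. If the available sets are equal, they remain equal. Otherwise they are $R$ and $R\cup\{y\}$. If the center does not take $y$ from the larger set, it takes the same point in both runs. If it takes $y$, the larger set becomes $R$, and the smaller set becomes $R$ minus at most one point. In each case the property is preserved.

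The output is $V$ minus the points still available at the end. So the two outputs differ in at most two elements. ∎
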